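# Global Optimality of the Conventional Column among Two-Product Ideal Distillation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distillation superstructures can be optimized as mathematical programs with complementarity constraints (MPCCs), but the solutions are local and depend on the connections the modeler has allowed. This paper determines the optimal structure over all connections. The setting has one feed, two products, one pressure, constant relative volatilities, constant molar overflow and no heat integration. The number of components is arbitrary. Consider any network with at most $N\ge 2$ two-phase trays and total boilup at most $Q>0$, whose distillate rate is less than $Q$ plus the feed vapor. We prove that some conventional $N$-tray column, with boilup $Q$, the same distillate rate and the feed on at most two adjacent trays, does at least as well for every light/heavy split simultaneously. With one more tray a single feed tray suffices, and this extra tray cannot be dropped in general. The proof represents every network as a relaxed column and constructs column multipliers that give a global bound.

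## 1 Introduction

We consider a network of equilibrium trays that separates a mixture of $n\ge2$ components with constant relative volatilities $0<\alpha_1<\dots<\alpha_n$. A stream is a pair consisting of its vector of component flows and its total vapor flow. We write $|u|$ for the sum of the entries of a vector $u$. The feed is $(f,V_F)$, with $f>0$, $F=|f|$ and $0\le V_F\le F$.

For a finite tray set $\mathcal S$, the network is described by

$$u_k=\gamma^F_k\,(f,V_F)+\sum_{i\in\mathcal S}\big[\gamma^L_{ik}\,(L_ix_i,0)+\gamma^V_{ik}\,(V_iy_i,V_i)\big],\quad k\in\mathcal S\cup\{\mathrm{top},\mathrm{bot}\},\tag{1a}$$

$$u_i+(0,Q_i)=(L_ix_i+V_iy_i,\;V_i),\tag{1b}$$

$$y_{ij}=\beta_i\alpha_jK(T_i)x_{ij},\quad \beta_i=1-s_i^l+s_i^v,\quad |x_i|=|y_i|=1,\quad x_i,y_i\ge0,\tag{1c}$$

$$0\le L_i\perp s_i^l\ge0,\qquad 0\le V_i\perp s_i^v\ge 0,\qquad i\in\mathcal S.\tag{1d}$$

Here $L_i,V_i$ are the liquid and vapor flows leaving tray $i$, and $x_i,y_i$ are their compositions. The heat duty $Q_i\in\mathbb R$ is measured in moles vaporized, and (1b) expresses constant molar overflow. The split fractions $\gamma$ of each stream are nonnegative and sum to one over $k$. The products are $u_{\rm top}=(d,V_D)$ and $u_{\rm bot}=(b,V_B)$, so $b=f-d$.

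We assume that $K$ takes every value in $[1/\alpha_n,1/\alpha_1]$. Eliminating $T_i$, $\beta_i$ and the slacks then reduces the equilibrium conditions to

$$L_i,V_i\ge0,\qquad y_{ij}=\alpha_jx_{ij}/\bar\alpha_i,\qquad \bar\alpha_i=\alpha^Tx_i.\tag{2}$$

A tray is *two-phase* if $L_iV_i>0$. The other trays are dry or vaporless, and can represent mixers, total condensers and total vaporizers.

Wang and Biegler [17] use the complementarities (1d) to optimize the feed location and the tray count of a column. Following [8], they prescribe Gaussian shapes for the feed and reflux fractions, and their Bounding Algorithm estimates the optimal value near a local solution. This raises the question of what a richer superstructure could gain. System (1) allows arbitrary feed and reflux distributions, bypasses, recycles, pumparounds, intermediate reboilers and condensers, and any number of coupled columns.

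The purpose of this paper is to show that, for two products, these options gain nothing in purity at a given number of two-phase trays and a given total boilup. Every positive duty is charged to the boilup, so heat integration is excluded. Under Assumption 1.1 below, Theorem 3.3 shows that each network is matched or surpassed by a conventional column fed on at most two adjacent trays. Theorem 3.4 gives a single feed tray at the cost of one more tray.

The rest of this section gives definitions, earlier work and the column equations. Section 2 develops a relaxation of (1) and a bounding identity. Section 3 determines the signs of the multipliers in this identity and proves the main theorems. Section 4 applies them to design problems.

### 1.1 Preliminaries

The tray count $N$, boilup $Q$ and distillate rate $D$ satisfy the following condition throughout.

**Assumption 1.1.** *We have $N\ge2$, $Q>0$ and $0<D<F$, and the reflux $R=Q+V_F-D$ is positive.*

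**Definition 1.2.** *(Admissible Network) A solution of (1) is admissible for $(N,Q,D)$ if it has at most $N$ two-phase trays and*

$$\sum_{i\in\mathcal S}\max(0,Q_i)\le Q,\qquad |d|=D.$$

*The size of $\mathcal S$ and the vapor contents of the products are unrestricted.*

**Definition 1.3.** *(Dominance) For $|d|=|\tilde d|$, we write $d\succeq\tilde d$ if*

$$\Delta_k:=\sum_{j>k}(d_j-\tilde d_j)\ge0,\qquad k=1,\dots,n-1.\tag{3}$$

Thus, wherever the components are divided into a heavy and a light group, $d$ gives both products at least the purity that $\tilde d$ gives.

**Definition 1.4.** *(Column) Let $1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_N=0$. A column with feed profile $\sigma$ is a solution of (1) on trays $1,\dots,N$ with the following structure.*

- *Tray $i$ receives the fraction $\sigma_{i-1}-\sigma_i$ of the feed.*
- *Liquid goes to the next lower tray and vapor to the next higher tray.*
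- *The liquid of tray 1 is the bottom product, and the vapor of tray $N$ is the top product.*
- *$Q_1=Q$, $Q_N=-R$, and all other duties vanish.*

*The column is conventional, with feed position $N_f\in[1,N]$, if*

$$\sigma_i=\max(0,N_f-i)-\max(0,N_f-i-1).\tag{4}$$

An integer $N_f$ puts the whole feed on tray $N_f$. Otherwise the two neighboring trays share it. Removing the duty $R$ from tray $N$ is equivalent to returning the reflux $R$ from a total condenser. Every column is admissible for $(N,Q,D)$.

We use two known theorems.

**Theorem 1.5.** *(Forest Formula, [6, Chapter 6, Section 3]) Consider a Markov chain on a finite set $\mathcal S\cup\{\mathrm{top},\mathrm{bot}\}$. The transition probabilities from $i\in\mathcal S$ are proportional to weights $\omega_{ik}\ge0$. The states top and bot are absorbing, and one of them can be reached from each $i$. A forest assigns a successor $k(i)$ to each $i\in\mathcal S$ without forming a cycle, and has weight $\prod_i\omega_{i,k(i)}$. Then the probability of absorption at top, starting from $i$, equals the total weight of the forests that lead from $i$ to top, divided by the total weight of all forests. The same holds for bot.*

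**Theorem 1.6.** *(Parametric Fixed Points, [2]) Let $\mathcal B\subset\mathbb R^N$ be nonempty, compact and convex, and let $g:[\tau_0,\tau_1]\times\mathcal B\to\mathcal B$ be continuous. Then $\{(\tau,u)\mid g(\tau,u)=u\}$ has a connected subset that contains points with $\tau=\tau_0$ and with $\tau=\tau_1$.*

A vector $\eta\in\mathbb R^n$ is *sign-ordered* if $\operatorname{sign}\eta_1\le\dots\le\operatorname{sign}\eta_n$.

**Proposition 1.7.** *Let $\eta\neq0$ be sign-ordered, and let $u^T\eta=0$ for some $u>0$. Then $\eta_1<0<\eta_n$. Moreover, $\sum_j\kappa_ju_j\eta_j\ge0$ for every nondecreasing sequence $\kappa_j$, and the inequality is strict if $\kappa_j$ is strictly increasing.*

*Proof.* Orthogonality forces $\eta$ to have entries of both signs, which gives the first claim. If $l$ is the first index with $\eta_l>0$, the sum equals $\sum_j(\kappa_j-\kappa_l)u_j\eta_j$. All terms are nonnegative, and in the strict case the first term is positive. □

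### 1.2 Previous Work on Optimal Distillation Structures

McCabe and Thiele [9] give the construction from which the best feed tray of a binary column is read. For constant relative volatilities, Fenske [4] finds the minimum tray count of a column at infinite boilup. Underwood [15] finds its minimum boilup with infinitely many trays. These results take the column structure as given.

The closest comparisons between structures also assume infinitely many trays. Fidkowski and Królikowski [5] compare thermally coupled ternary systems. Halvorsen and Skogestad [7] treat generalized Petlyuk arrangements, and conjecture that they need the least energy at constant pressure without heat integration. Nallasivam et al. [10] and Tumbalam Gooty et al. [14] use Underwood's equations to optimize globally over specified families of configurations. Drake and Manousiouthakis [3] formulate minimum utility synthesis as an infinite linear program and approximate it numerically.

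For finitely many trays, continuous superstructures go back to Sargent and Gaminibandara [13]. Viswanathan and Grossmann [16] select feed and reflux trays with binary variables, and Lang and Biegler [8] replace these variables by distribution functions. Recent MPCC methods [11, 18] address convergence to B-stationary points, which is still a local property within a fixed superstructure.

We know of no earlier theorem that identifies an optimal multicomponent structure among all networks when the tray count and the boilup are both finite.

Three ingredients of our proof come from earlier work. The function (9) is Underwood's [15]. Linearizing the tray equations by products of stripping factors is classical; see Acrivos and Amundson [1]. Degree bounds obtained from spanning trees have been used to limit the sensitivity of kinetic schemes, for example by Owen and Horowitz [12].

### 1.3 Linearizing the Column Equations

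For a column, write $\ell_i=L_ix_i$ and $v_i=V_iy_i$, and set $v_0=\ell_{N+1}=0$. Level $i\in\{0,\dots,N\}$ lies between trays $i$ and $i+1$. Define

$$w_i=d-\sigma_if,\qquad W_i=Q+(1-\sigma_i)V_F.$$

The balances give $v_i-\ell_{i+1}=w_i$ at every level. They also fix all total flows: $L_1=F-D$, $V_N=D$, and

$$V_i=W_i,\qquad L_{i+1}=(1-\sigma_i)R+\sigma_i(Q+F-D),\qquad 0<i<N.\tag{5}$$

These flows are positive. By (2), $v_{ij}=S_i\alpha_j\ell_{ij}$ with $S_i=V_i/(L_i\bar\alpha_i)$. Put

$$t_0=1,\quad t_i=t_{i-1}/S_i,\quad p_i=\sigma_it_i,\quad q_i=(1-\sigma_i)t_i,\quad X_i=t_iv_i,\quad X_{N+1}=0.$$

Then $X_{i+1,j}=\alpha_jt_i\ell_{i+1,j}$, and the component balances become

$$X_{i+1,j}=\alpha_j\,(X_{ij}+b_jp_i-d_jq_i),\quad i=0,\dots,N,\qquad X_0=X_{N+1}=0.\tag{6}$$

For a sequence $p_0,\dots,p_N$, let $\hat p(\theta)=\sum_ip_i\theta^{-i}$. System (6) is solvable exactly when $b_j\hat p(\alpha_j)=d_j\hat q(\alpha_j)$ for all $j$. Hence

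$$d_j=f_j\frac{\hat p(\alpha_j)}{\hat t(\alpha_j)},\qquad X_{ij}=\sum_{k<i}\alpha_j^{i-k}(b_jp_k-d_jq_k)=\sum_{k\ge i}\alpha_j^{i-k}(d_jq_k-b_jp_k).\tag{7}$$

**Proposition 1.8.** *Conventional columns have the following properties.*

1. *The vectors $\ell_i,v_i$, $1\le i\le N$, are positive. For $0<i<N$, the ratio $v_{ij}/\ell_{i+1,j}$ is strictly increasing in $j$.*
2. *Let $N_f(\tau)\in[1,N]$ be continuous on $[\tau_0,\tau_1]$. There is a connected set of pairs, each consisting of a value $\tau$ and a conventional column with feed position $N_f(\tau)$, that contains points with $\tau=\tau_0$ and with $\tau=\tau_1$. Here a column is identified with its component flows. In particular, a column exists for every feed position.*

*Proof.* Each claim is proved as follows.

1. Since $p_0,q_N>0$, (7) gives $b,d>0$. For $0<i<N$, let

$$P_j=\sum_{k<i}t_k\alpha_j^{i-k},\qquad P_j'=\sum_{k>i}t_k\alpha_j^{i-k}.$$

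By (7), the pair $(t_iv_{ij},\,t_i\ell_{i+1,j})$ equals

- $(b_jP_j,\;b_j(P_j+t_i))$ if $\sigma_i=1$;
- $(d_j(P'_j+t_i),\;d_jP'_j)$ if $\sigma_i=0$;
- $(b_jP_j,\;d_jP_j')$ if $0<\sigma_i<1$, and then $d_j/b_j=(P_j+p_i)/(P_j'+q_i)$.

All these flows are positive, and in each case

$$\frac{v_{ij}}{\ell_{i+1,j}}=\frac{1+q_i/P_j'}{1+p_i/P_j}.\tag{8}$$

The claim follows because $P_j$ is strictly increasing, $P_j'$ is strictly decreasing, and $p_i+q_i>0$.

2. Given $\tau$ and $\bar\alpha\in[\alpha_1,\alpha_n]^N$, compute $S_i$ from the prescribed total flows. Then compute $t,d,X$ from (7), and recover $v_i,\ell_i$ from $X$. These vectors are positive, as in Item 1. They satisfy the component balances and $v_{ij}=S_i\alpha_j\ell_{ij}$. The map $g_i(\tau,\bar\alpha)=\alpha^T\ell_i/|\ell_i|$ is continuous and takes values in $[\alpha_1,\alpha_n]$, so Theorem 1.6 applies.

It remains to check the total flows at a fixed point. There $|\ell_i|=(1+\epsilon_i)L_i$ and $|v_i|=(1+\epsilon_i)V_i$ for some numbers $\epsilon_i$. Subtracting the prescribed total balances gives

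$$\epsilon_iV_i-\epsilon_{i+1}L_{i+1}=|d|-D,\qquad i=0,\dots,N,$$

with $V_0=L_{N+1}=0$. If $|d|\neq D$, the equations for $i<N$ show successively that every $\epsilon_i$ has the sign opposite to $|d|-D$. This contradicts the equation for $i=N$. Hence $|d|=D$ and all $\epsilon_i$ vanish, so the fixed point is a column. □

## 2 Bounding Strategy

We first embed all admissible networks in one system, which resembles (6) and does not depend on the connections. We then compare any solution of this system with a conventional column.

### 2.1 A Relaxed Formulation for System (1)

**Definition 2.1.** *(Relaxed Column) A relaxed column of length $N$ consists of vectors $d$ and $b=f-d$, with $|d|=D$, and nonnegative sequences $p,q$ indexed by $0,\dots,N$, with $t=p+q\ne0$. We require that (6) has a solution $X$ and that*

$$z_i:=Qp_i+(Q+V_F)q_i-|X_i|\ge0,\qquad i=0,\dots,N.$$

No monotonicity of $p_i/t_i$ is required. A column is a relaxed column with $z_0=Qt_0$, $z_N=Rt_N$ and all other $z_i$ equal to zero.

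**Proposition 2.2.** *The distillate of every network that is admissible for $(N,Q,D)$ is the distillate of a relaxed column of length $N$.*

*Proof.* The trays that cannot be reached from the feed along positive flows receive no material from the rest of the network. By the total balance they supply none, so we delete them. A product can be reached from each remaining tray. Indeed, the set of trays for which this fails has no outflow, hence no inflow, and so cannot be reached from the feed.

For $\theta>0$, consider the Markov chain with weights

$$\omega_{ik}(\theta)=\gamma^L_{ik}L_i\bar\alpha_i+\gamma^V_{ik}V_i\theta.$$

Let $\pi_{ik}(\theta)$ be its transition probabilities, and let $h_i(\theta)$ be the probability of absorption at top from $i$. Set $h_{\rm top}=1$, $h_{\rm bot}=0$ and $r(\theta)=\sum_k\gamma_k^Fh_k(\theta)$.

Let $\mathcal P$ be the cone of polynomials in $1/\theta$ of degree at most $N$ with nonnegative coefficients. In the weight of a forest, a vaporless tray contributes a constant, a dry tray a multiple of $\theta$, and a two-phase tray a polynomial of degree at most one. After division by a common power of $\theta$, all forest weights therefore lie in $\mathcal P$. Let $\hat t\ne0$ be their sum. Theorem 1.5 shows that

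$$\hat th_i,\qquad \hat t(1-h_i),\qquad \hat p:=\hat tr,\qquad \hat q:=\hat t(1-r)$$

all belong to $\mathcal P$. This defines $p$ and $q$.

Suppose that real numbers $m_k$ satisfy

$$m_k=\gamma_k^Fm_F+\nu_k+\sum_{i\in\mathcal S} m_i\pi_{ik}(\theta),\qquad k\in\mathcal S\cup\{\mathrm{top},\mathrm{bot}\},$$

with $\nu_{\rm top}=\nu_{\rm bot}=0$. Multiplying by $h_k$, summing, and using $h_i=\sum_k\pi_{ik}h_k$ gives

$$m_{\rm top}=r\,m_F+\sum_i\nu_ih_i.$$

By (2), component $j$ leaves tray $i$ as liquid and vapor in the ratio $L_i\bar\alpha_i:V_i\alpha_j$. Its flows thus satisfy such a system with $\theta=\alpha_j$ and $\nu=0$. Hence $d_j=r(\alpha_j)f_j$, and (6) is solvable.

Now take $\theta>\alpha_n$, and assign to a stream $(u,V)$ the Underwood function

$$U_\theta(u,V)=V+\sum_j\frac{\alpha_ju_j}{\theta-\alpha_j}.\tag{9}$$

With $G_i=\sum_jy_{ij}/(\theta-\alpha_j)$, we have

$$U_\theta(L_ix_i,0)=L_i\bar\alpha_iG_i,\qquad U_\theta(V_iy_i,V_i)=V_i\theta G_i.$$

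So this linear quantity is divided like a component of volatility $\theta$. By (1b), it has the source $\nu_i=Q_i$. Consequently

$$U_\theta(d,V_D)=r\,U_\theta(f,V_F)+\sum_iQ_ih_i.$$

Write $Q_i^\pm=\max(0,\pm Q_i)$. The overall heat balance $V_D+V_B=V_F+\sum_iQ_i$ then gives

$$U_\theta(d,Q+V_F)-r\,U_\theta(f,V_F)=\Big(Q-\sum_iQ_i^+\Big)+V_B+\sum_iQ_i^+h_i+\sum_iQ_i^-(1-h_i).\tag{10}$$

Multiply (10) by $\hat t$. The right side then belongs to $\mathcal P$, and the left side becomes

$$Q\hat p+(Q+V_F)\hat q-\sum_j(b_j\hat p-d_j\hat q)\sum_{k\ge1}(\alpha_j/\theta)^k.$$

By the first formula for $X$ in (7), the coefficient of $\theta^{-i}$ in this series is $z_i$. Hence $z_i\ge0$. □

### 2.2 Multipliers and the Bounding Identity

From now on, plain symbols refer to a conventional column, and symbols with a tilde refer to a relaxed column of the same length.

Choose $\eta_N\in\mathbb R^n$ with $d^T\eta_N=0$. Define scalars $\mu_i$ and vectors $\eta_i$ by the backward recursion

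$$\mu_i=\frac{w_i^T\eta_i}{W_i}\quad(0\le i\le N),\qquad \eta_{i-1,j}=\alpha_j(\eta_{ij}-\mu_i)\quad(1\le i\le N).\tag{11}$$

The solutions $\eta=(\eta_0,\dots,\eta_N)$ form a space $\mathcal A$ of dimension $n-1$. Also define

$$\psi_i=f^T\eta_i-V_F\mu_i.$$

We call $\mu_i$ the *vapor multipliers* and $\psi_i$ the *feed multipliers*. The first equation in (11) can be written in either of the forms

$$Q\mu_i+b^T\eta_i=(1-\sigma_i)\psi_i,\qquad (Q+V_F)\mu_i-d^T\eta_i=-\sigma_i\psi_i.\tag{12}$$

Clearly $\mu_N=0$. Moreover, $S_i\ell_i^T\eta_{i-1}=v_i^T\eta_i-V_i\mu_i$. This is zero for $i=N$ and equals $\ell_{i+1}^T\eta_i$ for $0<i<N$. Therefore

$$\ell_{i+1}^T\eta_i=0\quad(0\le i<N),\qquad V_i\mu_i=v_i^T\eta_i\quad(0<i<N).\tag{13}$$

In particular $b^T\eta_0=0$ and $\mu_0=0$, and every $\eta_i$ is orthogonal to a positive vector. If $\eta_{i-1}=0$, then $\eta_i$ has equal entries and must vanish too. Hence $\eta\neq0$ implies $\eta_i\neq0$ for all $i$.

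For a nonzero sequence $\tilde t\ge0$, define $\Phi_{\tilde t}:\mathcal A\to\mathbb R^{n-1}$ by

$$(\Phi_{\tilde t}\,\eta)_k=c_{k+1}-c_k,\qquad c=\sum_{i=0}^N\tilde t_i\eta_i.\tag{14}$$

Ordinary sensitivity analysis would normalize the multipliers with the column's own weights $t$. Using the weights $\tilde t$ of the competitor gives a comparison with no remainder term.

**Proposition 2.3.** *For every relaxed column and every $\eta\in\mathcal A$,*

$$\sum_{k=1}^{n-1}(\Phi_{\tilde t}\,\eta)_k\,\Delta_k=\sum_{i=0}^N\Big[\mu_i\tilde z_i+\sigma_i\psi_i\tilde q_i-(1-\sigma_i)\psi_i\tilde p_i\Big].\tag{15}$$

*Proof.* Equations (6) and (11), summation by parts, and $\tilde X_0=\tilde X_{N+1}=0$ give

$$\sum_i\eta_i^T(\tilde p_i\tilde b-\tilde q_i\tilde d)=\sum_{i,j}\eta_{ij}\big(\tilde X_{i+1,j}/\alpha_j-\tilde X_{ij}\big)=-\sum_i\mu_i|\tilde X_i|.$$

Hence

$$\sum_i\mu_i\tilde z_i=\sum_i\Big[\tilde p_i\big(Q\mu_i+\tilde b^T\eta_i\big)+\tilde q_i\big((Q+V_F)\mu_i-\tilde d^T\eta_i\big)\Big].$$

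Substitute $\tilde b=b+(d-\tilde d)$ and $\tilde d=d-(d-\tilde d)$. By (12), the right side equals

$$(d-\tilde d)^Tc+\sum_i\big[(1-\sigma_i)\psi_i\tilde p_i-\sigma_i\psi_i\tilde q_i\big].$$

Since $|d|=|\tilde d|$, the term $(d-\tilde d)^Tc$ is the left side of (15). □

## 3 Optimality Analysis

The right side of (15) is nonnegative if $\mu\ge0$ and $\psi$ changes from positive to negative at the feed. Section 3.1 obtains the first property for arbitrary weights $\tilde t$. Section 3.2 reduces the second to one scalar equation, which Section 3.3 satisfies by moving the feed.

### 3.1 Signs of the Vapor Multipliers

**Proposition 3.1.** *For every conventional column and every nonzero $\tilde t\ge0$, the map $\Phi_{\tilde t}$ is bijective. If $\eta\neq0$ and $\Phi_{\tilde t}\,\eta\ge0$, then every $\eta_i$ is sign-ordered, and $\mu_i>0$ for $0<i<N$.*

*Proof.* By (11),

$$\alpha_j^l\eta_{lj}-\alpha_j^{l-1}\eta_{l-1,j}=\alpha_j^l\mu_l.\tag{16}$$

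Use this to express each $\eta_{kj}$ in (14) through $\eta_{ij}$. The result is

$$\Big(\sum_k\tilde t_k\alpha_j^{i-k}\Big)\eta_{ij}=c_j+\sum_{k<l\le i}\tilde t_k\mu_l\alpha_j^{l-k}-\sum_{i<l\le k}\tilde t_k\mu_l\alpha_j^{l-k},\tag{17}$$

where the last two sums run over $k$ and $l$.

*Step 1.* Suppose that $\eta\ne0$, $\Phi_{\tilde t}\,\eta\ge0$ and, in addition, $\mu\ge0$. Then $c_j$ is nondecreasing. On the right of (17), the exponents are positive in the first sum and nonpositive in the second. The right side is therefore nondecreasing in $j$, and $\eta_i$ is sign-ordered.

For $0<i<N$, apply Proposition 1.7 with $u=\ell_{i+1}$ and $\kappa_j=v_{ij}/\ell_{i+1,j}$. By (13) and Proposition 1.8, this gives $\mu_i>0$. Proposition 1.7 also gives $\eta_{i1}<0<\eta_{in}$ at every level. Hence $c_1<0<c_n$, and $\Phi_{\tilde t}\,\eta\ne0$.

*Step 2.* Consider $t^0=(0,\dots,0,1)$. Then $c=\eta_N$, and $\Phi_{t^0}$ is bijective because $d^T\eta_N=0$. For these weights, (17) involves only the $\mu_l$ with $l>i$. Starting from $\mu_N=0$, the argument of Step 1 applies successively to $i=N,N-1,\dots,0$. This proves the proposition for $t^0$.

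*Step 3.* Let $\Phi_\lambda$ be the map with weights $(1-\lambda)t^0+\lambda\tilde t$, and let $e_k$ be the unit vectors of $\mathbb R^{n-1}$. Let $\Lambda$ be the set of $\lambda\in[0,1]$ for which $\Phi_\lambda$ is bijective and each $\Phi_\lambda^{-1}e_k$ has $\mu\ge0$. Step 2 gives $0\in\Lambda$. The strict inequalities of Step 1, together with $\mu_0=\mu_N=0$, show that $\Lambda$ is open in $[0,1]$.

To see that $\Lambda$ is closed, let $\lambda\to\bar\lambda$ along a sequence in $\Lambda$. Suppose that $\Phi_\lambda^{-1}e_k$ is unbounded. A normalized subsequence then converges to some $\eta\neq0$ with $\mu\ge0$ and $\Phi_{\bar\lambda}\eta=0$, contrary to Step 1. So the sequence is bounded, and a limit point solves $\Phi_{\bar\lambda}\eta=e_k$ with $\mu\ge0$. This holds for every $k$. Thus $\Phi_{\bar\lambda}$ is onto, hence bijective, and $\bar\lambda\in\Lambda$.

It follows that $1\in\Lambda$. By linearity, $\Phi_{\tilde t}\,\eta\ge0$ implies $\mu\ge0$, and Step 1 gives the remaining claims. □

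### 3.2 Signs of the Feed Multipliers

**Proposition 3.2.** *Consider a conventional column and an index $1\le m\le N$ such that $\sigma_i=1$ for $i<m$ and $\sigma_i=0$ for $i>m$. Let $\eta\in\mathcal A$ be nonzero, with $\Phi_{\tilde t}\,\eta\ge0$ for some nonzero $\tilde t\ge0$. Suppose that either*

- *(a) $\psi_m=0$, or*
- *(b) $\sigma_m=0$ and $(1-\lambda)\psi_{m-1}+\lambda\psi_m=0$ for some $\lambda\in[0,1]$.*

*Then at most one $\psi_i$ vanishes, and*

$$\sigma_i\psi_i\ge0\ge(1-\sigma_i)\psi_i,\qquad i=0,\dots,N.\tag{18}$$

*Proof.* We derive recursions for $\psi$ that run outward from the feed and have positive coefficients. We then determine the sign of their source term. In both cases $\sigma_m\psi_m=0$.

*Step 1: auxiliary sequences.* Fix a component $j$, and define vectors $\zeta^j_i\in\mathbb R^n$, $i=0,\dots,N$, as follows. For $l\neq j$, put

$$\zeta^j_{il}=\frac{\alpha_j\eta_{il}-\alpha_l\eta_{ij}}{\alpha_j-\alpha_l},$$

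which is symmetric in $j$ and $l$. For $l=j$, put $\zeta^j_{0j}=0$ and $\zeta^j_{ij}=\zeta^j_{i-1,j}/\alpha_j+\eta_{ij}$.

For $l\ne j$, (11) gives $\zeta^j_{i-1,l}=\alpha_j\alpha_l(\eta_{il}-\eta_{ij})/(\alpha_j-\alpha_l)$. Hence, for all $l$ and $1\le i\le N$,

$$\zeta^j_{il}-\zeta^j_{i-1,l}/\alpha_j=\eta_{il},\qquad \zeta^j_{il}-\zeta^j_{i-1,l}/\alpha_l=\eta_{ij}.\tag{19}$$

Suppressing the dependence on $j$, set

$$A_i=\alpha_j^i\big(f^T\zeta^j_i-V_F\eta_{ij}\big),\qquad A_i'=\alpha_j^i\big(d^T\zeta^j_i-(Q+V_F)\eta_{ij}\big).$$

The first identity in (19), with (11) and (12), yields

$$A_i-A_{i-1}=\alpha_j^i\psi_i,\qquad A'_i-A'_{i-1}=\alpha_j^i\sigma_i\psi_i.\tag{20}$$

Equation (6) reads $t_iw_{il}=X_{il}-X_{i+1,l}/\alpha_l$. Summation by parts and the second identity in (19) give

$$\sum_{i=0}^Nt_iw_i^T\zeta^j_i=\sum_{i=1}^N|X_i|\,\eta_{ij}.$$

Now $t_iW_i-|X_i|=z_i$ vanishes except for $z_0=Qt_0$ and $z_N=Rt_N$. Therefore

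$$\sum_{i=0}^Nt_i\alpha_j^{-i}(A_i'-\sigma_iA_i)=\sum_{i=0}^Nt_i\big(w_i^T\zeta^j_i-W_i\eta_{ij}\big)=-Qt_0\eta_{0j}-Rt_N\eta_{Nj}.\tag{21}$$

By (20), $A_i'-A_i$ is constant for $i\le m-1$, and $A'_i$ is constant for $i\ge m-1$. Also $\sigma_mA_m=\sigma_mA_{m-1}$. Thus $A_i'-\sigma_iA_i=A'_{m-1}-\sigma_iA_{m-1}$ at every level, and the left side of (21) equals $\hat t(\alpha_j)A'_{m-1}-\hat p(\alpha_j)A_{m-1}$.

Define $Y_{ij}=d_jA_i-f_jA_i'$. From (7), (20) and (21),

$$Y_{m-1,j}=C_j:=\frac{f_j\,(Qt_0\eta_{0j}+Rt_N\eta_{Nj})}{\hat t(\alpha_j)},\qquad Y_{ij}-Y_{i-1,j}=\alpha_j^iw_{ij}\psi_i.\tag{22}$$

*Step 2: the recursions.* Sum $\alpha_j^{-i}Y_{ij}$ over $j$. The terms $(d_jf_l-f_jd_l)\zeta^j_{il}$ cancel by symmetry, and (12) leaves

$$\sum_j\alpha_j^{-i}Y_{ij}=(Q+V_F)f^T\eta_i-V_F\,d^T\eta_i=W_i\psi_i.\tag{23}$$

Define $\rho(\xi)=\sum_jC_j\alpha_j^{-\xi}$ for real $\xi$. For $i<m$ we have $w_i=-b$ and $W_i=Q$. For $i\ge m$ we have $w_i\psi_i=d\psi_i$ and $W_i\psi_i=(R+D)\psi_i$. Substituting (22) in (23) therefore gives

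$$Q\psi_i=\rho(i)+\sum_{k=i+1}^{m-1}\psi_k\sum_jb_j\alpha_j^{k-i},\qquad i<m,\tag{24a}$$

$$R\psi_i=\rho(i)+\sum_{k=m}^{i-1}\psi_k\sum_jd_j\alpha_j^{k-i},\qquad i\ge m.\tag{24b}$$

In (24b), the term $D\psi_i$ has been canceled from both sides. In particular, $\rho(m-1)=Q\psi_{m-1}$ and $\rho(m)=R\psi_m$. Under either (a) or (b), the function $\rho$ thus has a zero $\bar\xi\in[m-1,m]$.

*Step 3: the source term.* Write $\rho=\rho_0+\rho_N$, where

$$\rho_0(\xi)=Qt_0\sum_j\frac{b_j\eta_{0j}}{\alpha_j^\xi\,\hat q(\alpha_j)},\qquad \rho_N(\xi)=Rt_N\sum_j\frac{f_j\eta_{Nj}}{\alpha_j^\xi\,\hat t(\alpha_j)}.$$

Here we used $f_j/\hat t(\alpha_j)=b_j/\hat q(\alpha_j)$. By Proposition 3.1, $\eta_0$ and $\eta_N$ are sign-ordered and $\mu\ge0$.

Since $q_i=0$ for $i<m$ and $\bar\xi\le m$, the numbers $\alpha_j^{\bar\xi}\hat q(\alpha_j)$ are nonincreasing in $j$. As $b^T\eta_0=0$, Proposition 1.7 gives $\rho_0(\bar\xi)\ge0$.

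Let $\theta_0$ be the smallest $\alpha_j$ with $\eta_{0j}>0$, and let $\theta_N$ be the smallest $\alpha_j$ with $\eta_{Nj}>0$. By (16), $\alpha_j^N\eta_{Nj}\ge\eta_{0j}$, and so $\theta_N\le\theta_0$.

Every term of $\theta_0^\xi\rho_0(\xi)$ is nonincreasing in $\xi$, and the term $j=1$ is strictly decreasing. The same is true of $\theta_N^\xi\rho_N(\xi)$. Since $\rho_N(\bar\xi)=-\rho_0(\bar\xi)$, we obtain for every $s>0$

$$\rho(\bar\xi+s)<(\theta_0^{-s}-\theta_N^{-s})\,\rho_0(\bar\xi)\le0,\qquad \rho(\bar\xi-s)>(\theta_0^{s}-\theta_N^{s})\,\rho_0(\bar\xi)\ge0.$$

Downward induction in (24a) now gives $\psi_i\ge0$ for $i<m$. Upward induction in (24b) gives $\psi_i\le0$ for $i\ge m$. Each inequality is strict unless $i=\bar\xi$. Together with $\sigma_m\psi_m=0$, this proves (18). □

### 3.3 Global Optimality

**Theorem 3.3.** *Let Assumption 1.1 hold, and let $\tilde d$ be the distillate of any solution of (1) that is admissible for $(N,Q,D)$. Then there is a conventional column with $N$ trays, boilup $Q$ and distillate rate $D$ whose distillate satisfies $d\succeq\tilde d$.*

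*If the given network is a column in the sense of Definition 1.4 but is not conventional, then all inequalities (3) can be made strict.*

*Proof.* By Proposition 2.2, $\tilde d$ belongs to a relaxed column of length $N$. We keep this relaxed column and its weights $\tilde t$ fixed.

For $\tau\in[0,2N-1]$, define a feed position $N_f(\tau)$ and a linear functional $\chi$ of the multipliers as follows, with $\lambda\in[0,1]$.

- For $\tau=2m-2+\lambda$ and $1\le m\le N$, set $N_f=m$ and $\chi=(1-\lambda)\psi_{m-1}+\lambda\psi_m$.
- For $\tau=2m-1+\lambda$ and $1\le m<N$, set $N_f=m+\lambda$ and $\chi=\psi_m$.

The definitions agree at common endpoints. Let $\mathcal C$ be the connected set given by Proposition 1.8. At each point of $\mathcal C$, let $\chi_k$ be the value of $\chi$ for $\eta=\Phi_{\tilde t}^{-1}e_k$. By Proposition 3.1, this $\eta$ solves a nonsingular linear system with continuous coefficients. Hence $\chi_k$ and $\Delta_k$ are continuous on $\mathcal C$.

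Let $a\in\mathbb R^{n-1}$ be nonnegative and nonzero, and take $\eta=\Phi_{\tilde t}^{-1}a$. Proposition 3.1 gives $\mu\ge0$. If $\sum_ka_k\chi_k=0$, then Proposition 3.2 gives (18), and every term on the right of (15) is nonnegative. Thus, at each point of $\mathcal C$,

$$\sum_ka_k\chi_k=0\quad\Longrightarrow\quad\sum_ka_k\Delta_k\ge0.\tag{25}$$

Next consider the two ends of the path. At $\tau=0$ we have $\chi=f^T\eta_0$ and $\hat p\equiv t_0$. Then $f_j/b_j=1+t_0/\hat q(\alpha_j)$ increases with $j$, and Proposition 1.7 gives $\chi_k\ge0$ for all $k$. At $\tau=2N-1$ we have $\chi=f^T\eta_N$, and $f_j/d_j=1+t_N/(\alpha_j^N\hat p(\alpha_j))$ decreases with $j$. There $\chi_k\le0$ for all $k$.

Suppose that no point of $\mathcal C$ satisfies $d\succeq\tilde d$. Define the relatively open sets

$$\mathcal C^\pm=\{\text{points of }\mathcal C\text{ at which }\Delta_k<0\text{ and }\pm\chi_k>0\text{ for some }k\}.$$

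By (25), $\Delta_k<0$ excludes $\chi_k=0$, so these sets cover $\mathcal C$. They are disjoint. At a common point, a positive combination of the two indices would have $\sum_ka_k\chi_k=0$ and $\sum_ka_k\Delta_k<0$, contrary to (25). Finally, the points with $\tau=0$ lie in $\mathcal C^+$, and those with $\tau=2N-1$ lie in $\mathcal C^-$. This contradicts connectedness and proves the first assertion.

For the second assertion, use the given column itself as the relaxed column. Because it is not conventional, $\tilde p_i\tilde q_i>0$ at two or more levels. When $\sum_ka_k\chi_k=0$, Proposition 3.2 gives $\psi_i\neq0$ at one of them. By (18), that level contributes a positive term to (15). The conclusion of (25) is therefore strict.

Suppose that every point of $\mathcal C$ has some $\Delta_k\le0$. Repeat the preceding argument with the closed sets defined by "$\Delta_k\le0$ and $\pm\chi_k\ge0$ for some $k$". They cover $\mathcal C$ and are nonempty, and the strict form of (25) makes them disjoint. This again contradicts connectedness. □

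### 3.4 Extension to a Single Feed Tray

**Theorem 3.4.** *Let Assumption 1.1 hold, and let $\tilde d$ be the distillate of any solution of (1) that is admissible for $(N,Q,D)$. Then there is a column with $N+1$ trays, a single feed tray, boilup $Q$ and distillate rate $D$ whose distillate satisfies $d\succeq\tilde d$.*

*Proof.* By Theorem 3.3 and transitivity, we may assume that $\tilde d$ comes from a conventional $N$-tray column. Let its feed position lie in $[m,m+1]$, where $1\le m<N$. Its sequences $p^\circ$ and $q^\circ$ are supported on $i\le m$ and $i\ge m$, respectively. Extend them by zero, and for $\lambda\in[0,1]$ put

$$\tilde p_i=(1-\lambda)p_i^\circ+\lambda p^\circ_{i-1},\qquad \tilde q_i=(1-\lambda)q_i^\circ+\lambda q^\circ_{i-1},\qquad i=0,\dots,N+1.$$

For fixed $\tilde d$, the conditions of Definition 2.1 are linear and invariant under shifts. Hence each $\lambda$ gives a relaxed column of length $N+1$ with distillate $\tilde d$.

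Take an $(N+1)$-tray column with the whole feed on tray $m+1$. It exists by Proposition 1.8. Suppose that $\Delta_k<0$ for some $k$. Let $\psi^\lambda$ denote the feed multipliers of $\Phi_{\tilde t}^{-1}e_k$, which depend continuously on $\lambda$. Since $\mu\ge0$, identity (15) at $\lambda=0$ and at $\lambda=1$ gives

$$\Delta_k\ge\psi^0_m\,q_m^\circ,\qquad \Delta_k\ge-\psi^1_{m+1}\,p_m^\circ.$$

Thus $\psi_m^0<0<\psi^1_{m+1}$, and $(1-\lambda)\psi_m^\lambda+\lambda\psi^\lambda_{m+1}=0$ for some $\lambda$. For this value, case (b) of Proposition 3.2 applies with index $m+1$. Then (15) gives $\Delta_k\ge0$, a contradiction. □

## 4 Design Results

### 4.1 Distillation MPCCs

Let $\mathcal D$ be a set of triples $(N,Q,D)$ that satisfy Assumption 1.1. Consider the synthesis problem

$$\begin{aligned}\min\quad&J(N,Q,D,d)\\ \text{s.t.}\quad&(N,Q,D)\in\mathcal D,\quad g(Q,D,d)\le0,\\&d\text{ is the distillate of a network admissible for }(N,Q,D).\end{aligned}\tag{26}$$

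We call (26) *monotone* if neither $J$ nor any entry of $g$ increases when $d$ is replaced by a vector that dominates it.

**Corollary 4.1.** *Let Problem (26) be monotone.*

1. *Its infimum is unchanged if only conventional columns are allowed.*
2. *Suppose that $J=J_0(Q,D,d)+\kappa N$ with $\kappa\ge0$, and that $(N,Q,D)\in\mathcal D$ implies $(N+1,Q,D)\in\mathcal D$. Then allowing only columns with a single feed tray raises the infimum by at most $\kappa$.*

*Proof.* Replace any feasible network by the column of Theorem 3.3 or Theorem 3.4, respectively. □

For each $N$, the search over all superstructures thus reduces to one nonsmooth program. Its design variables are $N_f$, $Q$ and $D$, and the feed enters through the max operators in (4).

The strict part of Theorem 3.3 also describes the continuous relaxation of the feed tray decision. Fix $(N,Q,D)$, and maximize the purity $\sum_{j>k}d_j/D$ over all columns with arbitrary feed profiles. Then every global maximizer puts its feed on at most two adjacent trays. In particular, for $N\ge3$ a Gaussian profile spread over all trays is strictly suboptimal in this problem.

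The case studies in [17] penalize the reflux ratio and the tray count. They limit, and in one case also penalize, the heaviest component in the distillate, which is toluene or oxygen. These objectives and specifications are monotone. Corollary 4.1 therefore covers both design tasks in their idealized form (1), with trays counted as in Definition 1.2. It does not cover models with temperature-dependent relative volatilities or full enthalpy balances.

### 4.2 An Example without a Dominating Single Feed Tray

The extra tray in Theorem 3.4 cannot be removed in general. Take

$$N=2,\qquad\alpha=(1/2,\,1,\,2),\qquad f=(1,1,1),\qquad V_F=0,\qquad D=3/2,$$

and let $d(\sigma)$ be the distillate of any column with $\sigma_1=\sigma$. By (5) and (7),

$$t_1=\frac{\alpha^Tb}{Q},\qquad d_j(\sigma)=\frac{\alpha_j^2+\sigma t_1\alpha_j}{\alpha_j^2+t_1\alpha_j+t_2}.$$

As $Q\to\infty$, the condition $|d|=3/2$ forces $t_2=1+O(1/Q)$. Hence $d$ tends to $d^0=(1/5,\,1/2,\,4/5)$, and $t_1=13/(10Q)+O(Q^{-2})$. With $u_j=\alpha_j/(1+\alpha_j^2)$, expansion gives

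$$d_j(\sigma)=d_j^0+t_1u_j(\sigma-d_j^0)-(t_2-1)u_j^2+O(Q^{-2}).$$

Eliminating $t_2$ by $|d|=3/2$, we find

$$d(\sigma)-d(1/2)=\frac{13}{285\,Q}\Big(\sigma-\frac12\Big)(1,-2,1)+O(Q^{-2}).$$

For large $Q$, the column with $\sigma=0$ recovers less of the lightest component than the column with the shared feed. The column with $\sigma=1$ sends more of the heaviest component to the distillate. Neither single-feed column dominates $d(1/2)$.

## 5 Conclusions

We have considered the separation of one ideal feed into two products, with positive reflux and no heat integration. For purities of light and heavy groups, the conventional column is globally optimal among all networks with the same number of two-phase trays and the same total boilup (Theorem 3.3). Requiring a single feed tray costs at most one more tray (Theorem 3.4). Monotone synthesis problems over arbitrary MPCC superstructures of the form (1) therefore reduce, for each tray count, to a nonsmooth program with three design variables (Corollary 4.1).

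Two facts make the global comparison possible. Every network satisfies the relaxed equations of a single column (Proposition 2.2). The column multipliers also keep their signs when they are normalized with the weights of any competitor (Propositions 3.1 and 3.2).

We have not shown that purity is unimodal in $N_f$, so a local solution of the reduced program is not automatically global. Costs that depend on tray diameter or on the temperature of the utilities are outside the analysis. The corresponding problems with several feeds, more than two products, or variable relative volatilities are not addressed here.
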